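\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\Hu}{\mathscr H_u}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Solvability of the first order optimality condition for stochastic Volterra control problems with closed control regions}
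\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang proved that optimal controls of forward-backward stochastic Volterra integral equations satisfy a first order condition on the adjacent cone of the control region. On a non-convex region optimal controls need not exist. We ask whether the condition still has solutions of nearly optimal cost, among controls adapted to the driving Wiener process. Consider a compact region given by finitely many smooth inequalities with linearly independent active gradients. We show that the answer is yes for all problems with linear dynamics and convex cost if and only if every connected component of the region is convex. On an annulus there is such a problem in which no control satisfies the condition. These examples have a scalar state, a controlled diffusion, and a smooth, deterministic, uniformly convex cost. On a piece of the annulus we also construct a linear-quadratic Volterra problem with additive noise in which no control satisfies the condition.
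\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a one-dimensional Wiener process $W$, with augmented natural filtration $\FF=\{\mathcal F_t\}$. Given a nonempty closed set $U\subset\R^l$, let $\Uad$ consist of the square integrable $\FF$-adapted processes with values in $U$. Wang and Zhang \cite{WZ} studied the forward-backward stochastic Volterra integral equation (FBSVIE)
\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=\varphi(t)+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dW(s),\\
Y(t)&=\psi(t,X(T))+\int_t^T g(t,s,X(s),Y(s),Z(t,s),u(s))ds-\int_t^TZ(t,s)dW(s),
\end{aligned}\right.
\end{equation}
and the problem of minimizing over $\Uad$ the functional
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(s,X(s),Y(s),Z(0,s),u(s))ds+h(X(T),Y(0))\Big].
\end{equation}
They showed that every optimal control satisfies
\begin{equation}\label{foc}
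\ip{\Hu(t)}{v}\ge0\qquad\forall v\in T^b_U(u(t)),\quad\text{a.e. }t,\ \text{a.s.}
\end{equation}
Here $T^b_U$ is the adjacent cone, and $\Hu$ is computed from one adjoint system. We call a solution of \eqref{foc} a \emph{stationary control}. Conditions of the same kind were developed for stochastic differential equations in \cite{FZZ} and for evolution equations in \cite{FZ}. The stronger conditions obtained by spike variations are found in \cite{Peng,WY}.

The interest of \eqref{foc} lies in non-convex regions, and there optimal controls often fail to exist. One would therefore like to free the theorem of \cite{WZ} from its existence hypothesis, by proving that
\begin{equation}\label{nogap}
\inf\{J(u)\mid u\text{ is stationary}\}=\inf\{J(u)\mid u\in\Uad\}.
\end{equation}
This identity is what justifies searching only among the solutions of \eqref{foc}.

For the Pontryagin maximum principle the analogous identity fails in simple examples. Coron, Deng and Zhang \cite[Example 3.2]{CDZ} give a deterministic problem with four control values, exactly one Pontryagin candidate and no optimal control. Such examples say nothing against \eqref{nogap}, since on a finite region every control is stationary. For linear dynamics and convex cost, \eqref{nogap} also holds on every compact convex region. Moreover, Ekeland's principle supplies nearly optimal controls that satisfy necessary conditions up to a small error \cite{Ekeland,Zhou}. The question is whether the error can be made zero.

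Our aim is to answer this question for the main class of regions in \cite{WZ}, those defined by inequalities with linearly independent active gradients. We take the regions compact and the inequalities smooth, and call such regions \emph{regular}. There are three conclusions.

First, on a regular region \eqref{nogap} holds for all problems with linear dynamics and convex cost exactly when all connected components of the region are convex. On the annulus of \cite[Example 3.3]{WZ}, a problem of this kind can have no stationary control at all.

Second, the obstruction in these examples is probabilistic. Tsirelson \cite{Ts75} and Barlow \cite{Barlow} constructed stochastic equations without strong solutions. It is well known that these lead to control problems without optimal controls; see \cite[Chapter 9]{Zhang}, and \cite{CR} for a related equation arising in control. We have to exclude all nearly optimal stationary controls. These may leave the ideal feedback law on a small set of times and use another part of $U$ there. We therefore construct a continuous feedback law that no adapted control can follow on any set of positive measure (Lemma \ref{rough}). The proof combines Barlow's idea of a rough diffusion coefficient with the correlated copies of Tsirelson \cite{Ts97}.

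Third, on one regular planar region the failure occurs even with a quadratic cost and additive noise. Here the memory of a scalar Volterra equation, together with the curvature of $U$, carries out a recursion of Tsirelson's type.

Section 2 collects notation and geometric facts. Section 3 states the results, Section 4 proves them, and Section 5 records what remains open.

\section{Some preliminaries}

We write $L^2_\FF$ for the square integrable progressively measurable $\R^l$-valued processes, $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $\mu=dt\otimes d\PP$. For processes, ``a.e.'' refers to $\mu$. Smooth means $C^\infty$, and $C_b^\infty$ means that the function and all its derivatives are bounded. A smooth function is \emph{uniformly convex} if its Hessian is bounded below by a positive multiple of the identity. The constant $C$ may change between occurrences.

Every problem below satisfies hypotheses (H1) and (H2) of \cite{WZ}, with coefficients defined for all $u\in\R^l$ and with finite cost. Apart from measurability and integrability, these hypotheses ask the following. The maps $b,\sigma,g,\psi$ are $C^1$ in $(x,y,z,u)$ with bounded derivatives, and have a modulus of continuity in $t$. The maps $f,h$ are $C^1$ with derivatives of linear growth. Then $J$ is continuous on $L^2_\FF$ and bounded on bounded sets. We use two facts about $\Hu$.

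\begin{proposition}[{\cite[Theorem 3.4 and Section 4.3]{WZ}}]\label{wz}
Every optimal control satisfies \eqref{foc}. For $u\in\Uad$ and $v\in L^2_\FF$,
\[
\frac{d}{ds}J(u+sv)\Big|_{s=0}=\E\int_0^T\ip{\Hu(t)}{v(t)}dt .
\]
\end{proposition}

The derivative is computed in \cite{WZ} for an optimal $u$ and a tangent $v$, but the computation uses neither property. Thus stationarity depends only on $U$ and on the functional $J$ on $L^2_\FF$.

Recall that $v\in T^b_U(u)$ means $\dist(u+sv,U)=o(s)$ as $s\downarrow0$.

\begin{definition}
A \emph{regular region} is a nonempty compact set $U=\{u\mid g^1(u)\le0,\dots,g^p(u)\le0\}$, where the $g^i$ are smooth and the gradients of the active constraints are linearly independent at each point of $U$. A point $z\in U$ is \emph{concave} if exactly one constraint $g^i$ is active at $z$, and $D^2g^i(z)[v,v]<0$ for some $v\perp\nabla g^i(z)$.
\end{definition}

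On a regular region, $T_U^b(u)$ consists of the $v$ with $\ip{\nabla g^i(u)}{v}\le0$ for all active $i$; see \cite[Example 3.2]{WZ}. For a smooth function $\phi$, define its slope and its set of \emph{stationary points} by
\[
\slope\phi(u)=\max\{-\ip{\nabla\phi(u)}{v}\mid v\in T^b_U(u),\ |v|\le1\},\qquad
\Sigma(\phi)=\{u\in U\mid\slope\phi(u)=0\}.
\]
Clearly $|\slope\phi_1-\slope\phi_2|\le|\nabla\phi_1-\nabla\phi_2|$. The vectors that satisfy all the tangent inequalities strictly are dense in $T_U^b(u)$, and they remain tangent at nearby points of $U$. Hence $\slope\phi$ is lower semicontinuous on $U$, and $\Sigma(\phi)$ is compact.

\begin{definition}
A point $z\in\Sigma(\phi)$ is \emph{simple} in either of the following cases.
\begin{enumerate}
\item[(a)] $z$ is interior to $U$ and is a nondegenerate critical point of $\phi$.
\item[(b)] $l\ge2$, exactly one constraint is active at $z$, $\nabla\phi(z)\ne0$, and $z$ is a nondegenerate critical point of $\phi|_{\partial U}$.
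\end{enumerate}
\end{definition}

Simple points are isolated in $\Sigma(\phi)$.

\begin{lemma}\label{concave}
A regular region with a non-convex connected component has a concave point.
\end{lemma}

\begin{proof}
Suppose there is no concave point. At a boundary point, all active constraints decrease strictly in some common direction. In suitable affine coordinates, $U$ is therefore locally the epigraph of $\gamma=\max_i\gamma_i$, where the $\gamma_i$ are smooth and have pairwise different gradients. Outside a closed null set the maximum is attained by a single index, and there $D^2\gamma\ge0$ by assumption. Since $\gamma+C|\cdot|^2$ is convex, the distributional Hessian of $\gamma$ is a measure with nonnegative singular part. Hence $\gamma$ is convex, and $U$ is locally convex. By the Tietze--Nakajima theorem \cite{Valentine}, a closed, connected, locally convex subset of $\R^l$ is convex. So every component of $U$ is convex.
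\end{proof}

\section{Stationary controls and the main results}

A problem is \emph{linear-convex} if $b,\sigma,g,\psi$ are affine and $f,h$ are convex in the state and control variables. Its functional $J$ is then convex on $L^2_\FF$. We begin with the case in which the theorem of \cite{WZ} can be improved.

\begin{theorem}\label{positive}
Let $U$ be any nonempty compact set whose connected components are convex. Then \eqref{nogap} holds for every problem \eqref{state}--\eqref{cost} for which $J$ is convex on $L^2_\FF$.
\end{theorem}

For the converse, the following special case of \eqref{state}--\eqref{cost} suffices:
\begin{equation}\label{model}
X(t)=\int_0^t\sigma(u(s))dW(s),\qquad J(u)=\E\int_0^Tf(t,X(t),u(t))dt .
\end{equation}
We call \eqref{model} a \emph{scalar problem} if $\sigma:\R^l\to\R$ is affine, $\sigma\ge1$ on $U$, and $f$ is deterministic and smooth with bounded Hessian in $(x,u)$. We call it \emph{uniformly convex} if $f$ is uniformly convex in $(x,u)$, with a constant independent of $t$.

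\begin{theorem}\label{main}
For a regular region $U$ the following are equivalent.
\begin{enumerate}
\item[\rm(i)] Identity \eqref{nogap} holds for every linear-convex problem on $U$.
\item[\rm(ii)] Every connected component of $U$ is convex.
\end{enumerate}
If {\rm(ii)} fails, there is a uniformly convex scalar problem in which every stationary control, if there is any, has $J(u)\ge1+\inf_{\Uad}J$.
\end{theorem}

The set of stationary controls can also be empty.

\begin{theorem}\label{empty}
{\rm(i)} Let $l\ge2$ and $U=U_*\setminus(B_1\cup\dots\cup B_m)$, where $m\ge1$ and $U_*$ is a convex regular region. Suppose $B_j=\{k_j<0\}\ne\emptyset$ with $k_j$ smooth and uniformly convex, and that the closures of the $B_j$ are disjoint and lie in the interior of $U_*$. Then some uniformly convex scalar problem on $U$ has no stationary control.

{\rm(ii)} On every regular region, some scalar problem, with a cost that need not be convex, has no stationary control.
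\end{theorem}

\begin{example}
Part (i) applies to the annulus $\{u\in\R^2\mid2\le|u|^2\le4\}$, which illustrates the first order condition in \cite[Example 3.3]{WZ}. If the hole is filled, the same problem has a unique optimal control, by uniform convexity.
\end{example}

The costs in these theorems are not quadratic, and the control enters the diffusion. Both features can be avoided on the regular region
\[
U_0=\{u\in\R^2\mid 2\le|u|^2\le4,\ |u_1|\le1,\ u_2\ge0\}.
\]

\begin{theorem}\label{lq}
There are smooth deterministic functions $\varphi,w,K,L$ such that the problem with control region $U_0$ and
\begin{equation}\label{lqp}
\begin{aligned}
X(t)&=\varphi(t)+\int_0^t\ip{K(t,s)}{u(s)}ds+\int_0^tL(t,s)dW(s),\\
J(u)&=\E\int_0^T\big(|u(t)|^2+|X(t)-w(t)u_1(t)|^2\big)dt
\end{aligned}
\end{equation}
has no stationary control. If $L$ is replaced by $0$, the problem has an optimal control.
\end{theorem}

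\begin{remark}
Theorem \ref{positive} covers every compact $U\subset\R$. So two is the least control dimension for a linear-convex counterexample on a compact region. Theorem \ref{empty}(ii) shows that the convexity of $J$ cannot be dropped from Theorem \ref{positive}.
\end{remark}

\begin{remark}
On a regular region the Clarke, adjacent and contingent cones coincide, so the negative results do not depend on the choice among them. They also apply to every necessary condition that implies \eqref{foc}.
\end{remark}

\section{Proofs of the main results}

The first two subsections develop a way of removing stationary points from a problem. The third proves Theorems \ref{positive}--\ref{empty}. The last proves Theorem \ref{lq} and is independent of the others.

\subsection{A feedback law that fails almost everywhere}

\begin{lemma}\label{rough}
There is a uniformly continuous $F:\R^2\to[-1,1]$ with the following property. Let $\varsigma$ be a bounded, strictly positive, progressively measurable process, and let $X(t)=\int_0^t\varsigma\,dW$. Then, for all $c\in\R$ and $\delta>0$,
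\[
\varsigma(t)\ne c+\delta F(t,X(t))\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Construction of $F$.} For $k\ge1$ put
\[
\alpha_k=2^{-k^2-k},\qquad\beta_k=4^{-k}\alpha_k,\qquad N_k=2^k\beta_{k+1}^{-2}.
\]
Then $\sum_k\alpha_k\le1$ and $2\sum_{j>k}\alpha_j\le\beta_k$. Let $\mathcal K_k\subset C[0,T]$ be the compact set of paths whose supremum norm and $\frac13$-H\"older constant are at most $k$. We shall arrange that, for all $k$ and all $x,x'\in\mathcal K_k$,
\begin{equation}\label{sep}
\mathrm{Leb}\big\{t\in[0,T]\ \big|\ |x(t)-x'(t)|\ge N_k^{-1},\ |F(t,x(t))-F(t,x'(t))|\le\beta_k\big\}\le C2^{-k}.
\end{equation}

Let $\Lambda$ be $2\pi$-periodic with $\Lambda(s)=|s|/\pi$ on $[-\pi,\pi]$. For $\vartheta\in\mathbb T^2=(\R/2\pi\mathbb Z)^2$ and $|x|\le k$, set
\[
G_k(\vartheta,x)=\sin\big(\vartheta_1+N_k\Lambda(\vartheta_2)x\big).
\]
Extend $G_k$ continuously so that it is constant in $x$ on each of the two remaining half-lines. For $x,x'\in[-k,k]$, the difference $\Delta G_k=G_k(\vartheta,x)-G_k(\vartheta,x')$ equals
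\[
2\sin\big(\tfrac12N_k\Lambda(\vartheta_2)(x-x')\big)\cos\big(\vartheta_1+\tfrac12N_k\Lambda(\vartheta_2)(x+x')\big).
\]
Let $\vartheta$ be uniform on $\mathbb T^2$. Then $\Lambda(\vartheta_2)$ is uniform on $[0,1]$, and $a\cos\vartheta_1$ falls in a given interval of length $2\eta$ with probability at most $C\sqrt{\eta/|a|}$. Also $\int_0^1|\sin\lambda s|^{-1/2}ds\le C$ for $|\lambda|\ge\frac14$. Conditioning on $\vartheta_2$ gives
\begin{equation}\label{anti}
\sup_{z\in\R}\PP(|z+\Delta G_k|\le\eta)\le C\sqrt\eta\qquad\text{if }N_k|x-x'|\ge\tfrac12 .
\end{equation}

We take
\[
F(t,x)=\sum_{k\ge1}\alpha_kG_k\big((\sqrt2M_kt,M_kt),x\big)
\]
and choose the $M_k$ inductively. Each term is Lipschitz, so $F$ is uniformly continuous. Let $F_{k-1}$ be the sum of the first $k-1$ terms, and put
\[
\Delta=F_{k-1}(t,x)-F_{k-1}(t,x')+\alpha_k\Delta G_k .
\]
Choose a continuous function $\Xi(t,x,x',\vartheta)$ from $[0,T]\times[-k,k]^2\times\mathbb T^2$ to $[0,1]$ as follows. It equals $1$ if $N_k|x-x'|\ge1$ and $|\Delta|\le2\beta_k$. It equals $0$ if $N_k|x-x'|\le\frac12$ or $|\Delta|\ge3\beta_k$. By \eqref{anti}, its mean $\bar\Xi$ over $\vartheta$ is at most $C2^{-k}$. For $x,x'\in\mathcal K_k$,
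\[
\int_0^T\Xi\big(t,x(t),x'(t),(\sqrt2Mt,Mt)\big)dt\longrightarrow\int_0^T\bar\Xi(t,x(t),x'(t))dt\qquad(M\to\infty).
\]
This follows from the Riemann--Lebesgue lemma after approximating $\Xi$ by trigonometric polynomials in $\vartheta$. The left sides are equicontinuous in $(x,x')$, so the convergence is uniform on $\mathcal K_k^2$. Fix $M_k$ for which the error is at most $2^{-k}$. The later terms of $F$ change a difference of two values by at most $\beta_k$. Hence \eqref{sep} holds.

\emph{Step 2: Correlated copies.} Let $A=\{(t,\omega)\mid\varsigma(t)=c+\delta F(t,X(t))\}$. On an extension of the probability space, take an independent Wiener process $B$ and put
\[
W'=\rho W+\sqrt{1-\rho^2}\,B,\qquad\tfrac12\le\rho<1 .
\]
Up to null sets, $\varsigma,X,A$ are non-anticipating functionals of $W$. Let $\varsigma',X',A'$ be the same functionals of $W'$, and let $D=X-X'$. Every square integrable functional $\xi$ satisfies $\E|\xi(W)-\xi(W')|^2\to0$ as $\rho\to1$, by approximation with bounded continuous functionals. Consequently
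\begin{equation}\label{close}
\mu(A\setminus A')\to0\quad\text{and}\quad D\to0\text{ in }\mu\text{-measure}\qquad(\rho\to1).
\end{equation}

In the joint filtration $D$ is a continuous martingale, and
\[
\frac{d\langle D\rangle}{dt}=\rho(\varsigma-\varsigma')^2+(1-\rho)(\varsigma^2+\varsigma'^2)>0 .
\]
The occupation times formula and Tanaka's formula \cite[Chapter VI]{RY} give
\begin{equation}\label{occ}
\E\int_0^T1_{\{|D|\le r\}}d\langle D\rangle\le2r\,\E|D(T)|\le Cr .
\end{equation}
Here and below $C$ does not depend on $\rho$. In particular $D\ne0$ a.e.

Fix $m$, and let $k>m$. Consider the part of $A\cap A'$ on which $X,X'\in\mathcal K_m$ and $N_k^{-1}\le|D|<N_{k-1}^{-1}$. By \eqref{sep}, the subset where $|F(t,X)-F(t,X')|\le\beta_k$ has measure at most $C2^{-k}$. On the rest, $d\langle D\rangle/dt\ge\delta^2\beta_k^2/2$. By \eqref{occ}, the rest has measure at most $CN_{k-1}^{-1}\beta_k^{-2}\le C2^{-k}$. Summing over $k>m$, we find
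\[
\mu\big(A\cap A'\cap\{|D|<N_m^{-1}\}\big)\le C2^{-m}+2T\,\PP(X\notin\mathcal K_m).
\]
By \eqref{close}, the left side tends to $\mu(A)$ as $\rho\to1$. Since $\varsigma$ is bounded, the paths of $X$ are $\frac13$-H\"older continuous. Letting $m\to\infty$ gives $\mu(A)=0$.
\end{proof}

Next we make $F$ the only critical point in $\theta$ of a smooth function $R(t,x,\theta)$. The estimate \eqref{flat} will force the adjoint process to vanish.

\begin{lemma}\label{well}
There is $R\in C_b^\infty(\R^3)$ such that $\operatorname{sgn}R_\theta(t,x,\theta)=\operatorname{sgn}(\theta-F(t,x))$ and
\begin{equation}\label{flat}
|R_x|\le\lambda|R_\theta|+e^{-\lambda^3}\qquad\forall\lambda\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
By mollification, choose $F^n\in C_b^\infty$ with $|F^n-F|\le1/n$, and let $L_n=\sup|F^n_x|$. Let $\zeta(s)=e^{-1/s}$ for $s>0$ and $\zeta(s)=0$ otherwise. Put
\[
R^n=\zeta(\theta-F^n-1/n)+\zeta(F^n-1/n-\theta),\qquad R=\sum_{n\ge1}2^{-n}e^{-L_n^3}\frac{R^n}{\|R^n\|_{C^n}} .
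\]
The series converges in every $C^k$ norm. The first term of $R^n$ vanishes for $\theta\le F$, and the second for $\theta\ge F$. Thus $R^n_\theta$ is zero or has the sign of $\theta-F$, and it is nonzero when $|\theta-F|>2/n$. This proves the claim on signs. Moreover $|R^n_x|\le L_n|R^n_\theta|$. So the terms with $L_n\le\lambda$ contribute at most $\lambda|R_\theta|$ to $|R_x|$. The other terms contribute at most $e^{-\lambda^3}$.
\end{proof}

\subsection{Removal of stationary points}

For the cost $\E\int_0^T\phi(u)dt$, the stationary controls are those with values in $\Sigma(\phi)$. We show that a small perturbation removes any finite set of simple points from this description.

\begin{proposition}\label{erase}
Let $U$ be regular, and let $\phi$ be smooth with bounded Hessian. Let $z_1,\dots,z_m\in\Sigma(\phi)$ be simple, and let $\eps>0$. There is a scalar problem with the following properties.
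\begin{enumerate}
\item[\rm(i)] Every stationary control takes values in $\Sigma(\phi)\setminus\{z_1,\dots,z_m\}$ a.e.
\item[\rm(ii)] $|J(u)-\E\int_0^T\phi(u)dt|\le\eps$ for all $u\in\Uad$.
\item[\rm(iii)] If $\phi$ is uniformly convex and all $z_j$ are concave, the problem is uniformly convex.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in disjoint neighborhoods of the points $z=z_j$, and usually omit the index $j$.

\emph{Step 1: Coordinates.} By the Morse lemma, there are smooth coordinates $y=(y_1,\dots,y_l)$ centered at $z$, on a small open neighborhood $V$, such that
\begin{equation}\label{morse}
\phi=\phi(z)+\sum_{i\le k}a_iy_i^2\quad\text{on }S,\qquad a_i\ne0 .
\end{equation}
In case (a), $k=l$ and $S=V\subset U$. In case (b), $k=l-1$ and $S=V\cap\partial U=\{y_l=0\}$, and we take $V$ so small that $|\nabla\phi|$ is bounded away from zero on it. We write $\partial_i=\partial/\partial y_i$.

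Under the assumptions of (iii) we may also require
\begin{equation}\label{normal}
D^2\phi(z)=2\sum_{i\le l}dy_i(z)^2,\qquad a_1<1,
\end{equation}
where $D^2$ is the Hessian in the original variable $u$. Indeed, $\nabla\phi(z)=-\nu\nabla g^i(z)$ for the active constraint, with $\nu>0$. The Hessian of $\phi|_S$ at $z$ is the restriction of $D^2\phi(z)+\nu D^2g^i(z)$ to the tangent space. Diagonalize it in a basis that is orthonormal for $\frac12D^2\phi(z)$. Since $z$ is concave, the smallest diagonal entry $2a_1$ is less than $2$. Complete this to an orthonormal basis of $\R^l$, and take it as the basis $\partial_1,\dots,\partial_l$ at $z$.

Choose a unit vector $e$ that is not orthogonal to $\partial_1$ at any $z_j$. Put $\sigma(u)=\sigma_0+\ip{e}{u}$, with $\sigma\ge1$ on $U$. After changing the sign of $y_1$ and shrinking $V$ if necessary, $\partial_1\sigma$ is bounded below by a positive constant on $V$.

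\emph{Step 2: Stretching $z$ into an arc.} Let $\chi_0$ be smooth and nonincreasing, equal to $1$ exactly on $(-\infty,-1]$, and equal to $0$ on $[0,\infty)$. For small $\tau>0$ put $\chi(s)=\chi_0(\tau\log(s/\tau))$, with $\chi(0)=1$. Then $\{\chi=1\}=[0,r]$ for some $r>0$, $\chi$ vanishes on $[\tau,\infty)$, and $s|\chi'|+s^2|\chi''|\le C\tau$. Define
\[
\Phi=\phi-a_1\chi(|y|)y_1^2\quad\text{on each }V,\qquad\Phi=\phi\quad\text{elsewhere}.
\]
Then $\|\Phi-\phi\|_{C^1}\le C\tau$. For $|y|\le\tau$ we have
\[
D^2\Phi=D^2\phi(z)-2a_1\chi(|y|)\,dy_1(z)^2+O(\tau).
\]
Under the assumptions of (iii), \eqref{normal} shows that $\Phi$ is uniformly convex for small $\tau$.

On $S$, formula \eqref{morse} gives
\begin{equation}\label{partials}
\partial_1\Phi=a_1y_1\Big(2(1-\chi)-\frac{\chi'y_1^2}{|y|}\Big),\qquad
\partial_i\Phi=y_i\big(2a_i+O(\tau)\big)\quad(2\le i\le k).
\end{equation}
The first bracket is zero for $|y|\le r$ and positive for $|y|>r$. In case (b), $|\nabla\Phi|$ is still bounded away from zero on $V$. Hence, for small $\tau$,
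\begin{equation}\label{arc}
\Sigma(\Phi)\cap V\subset\Gamma:=\{|y_1|\le r,\ y_2=\dots=y_l=0\}.
\end{equation}
Fix such a $\tau$ with $T\sup|\Phi-\phi|\le\eps/2$.

\emph{Step 3: Placing the feedback law on the arc.} Put $\theta(u)=(\sigma(u)-\sigma(z))/\delta$, with $\delta>0$ so small that $|\theta|>1$ at both ends of $\Gamma$. On $\Gamma$, the function $\theta$ has the sign of $y_1$. So $\Gamma$ has an open neighborhood $O$, with compact closure in $V$, at each point of which
\begin{equation}\label{alt}
\text{either}\quad|y|<r,\qquad\text{or}\quad|\theta|>1\ \text{ and }\ \theta y_1>0 .
\end{equation}
Choose a smooth $\eta$ with compact support in $V$ and $\eta=1$ on $O$. For small $\eps'>0$ define
\[
\tilde f(t,x,u)=\Phi(u)+\eps'a_1\eta(u)R(t,x,\theta(u))\quad\text{on each }V,\qquad\tilde f=\Phi\quad\text{elsewhere}.
\]
Slopes of $\tilde f$ are taken in $u$. We claim that, for some $c_0>0$,
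\begin{equation}\label{key}
\slope\tilde f(t,x,u)\ge c_0|R_\theta(t,x,\theta(u))|\qquad\text{for all }t,x\text{ and all }u\in U\cap\supp\eta .
\end{equation}

On $S\cap O$, both $\partial_1$ and $-\partial_1$ are tangent to $U$, and
\[
\partial_1\tilde f=\partial_1\Phi+\eps'a_1R_\theta\,\partial_1\theta .
\]
By \eqref{partials}, \eqref{alt} and $|F|\le1$, the two terms never have opposite signs. This proves \eqref{key} on $S\cap O$.

On the rest of $U\cap\supp\eta$, the slope of $\Phi$ is bounded away from zero. Outside $O$ this follows from \eqref{arc}, compactness and lower semicontinuity. Points of $(U\cap O)\setminus S$ occur only in case (b). They are interior to $U$, so the slope there is $|\nabla\Phi|$. For small $\eps'$, the slope of $\tilde f$ is also bounded away from zero on this set. Since $R_\theta$ is bounded, \eqref{key} follows.

Outside the supports of the $\eta_j$ we have $\tilde f_x=0$. Therefore \eqref{flat} and \eqref{key} yield
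\begin{equation}\label{osg}
|\tilde f_x|\le C\lambda\slope\tilde f+Ce^{-\lambda^3}\qquad\text{on }[0,T]\times\R\times U,\quad\forall\lambda\ge1 .
\end{equation}

\emph{Step 4: The adjoint process vanishes.} Consider \eqref{model} with running cost $\tilde f$, and let $u$ be stationary. Let $(P,Q)$ be the adapted solution of
\[
P(t)=\int_t^T\tilde f_x(s,X(s),u(s))ds-\int_t^TQ(s)dW(s).
\]
By the It\^o isometry, $\Hu=\tilde f_u+Qe$. So \eqref{foc} gives $\slope\tilde f(t,X(t),u(t))\le|Q(t)|$ a.e. It\^o's formula and \eqref{osg} imply
\[
\E P(t)^2+\E\int_t^TQ^2ds=2\E\int_t^TP\tilde f_x\,ds
\le\E\int_t^T\big(C\lambda^2P^2+Q^2\big)ds+Ce^{-2\lambda^3}.
\]
By Gronwall's inequality, $\E P(t)^2\le C\exp(C\lambda^2-2\lambda^3)$. Letting $\lambda\to\infty$ gives $P=0$. The equality above then gives $Q=0$.

Thus $\slope\tilde f(t,X(t),u(t))=0$ a.e. By \eqref{key} and Lemma \ref{well},
\[
\sigma(u(t))=\sigma(z_j)+\delta_jF(t,X(t))\qquad\text{a.e. on }\{u(t)\in\supp\eta_j\}.
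\]
By Lemma \ref{rough}, each of these sets is null. Away from the supports, $\tilde f=\Phi$. So $u(t)$ lies a.e. in $\Sigma(\Phi)\setminus\bigcup_j\Gamma_j$. By \eqref{arc}, this set is disjoint from every $V_j$, and hence is contained in $\Sigma(\phi)\setminus\{z_1,\dots,z_m\}$. This proves (i), and (ii) holds for small $\eps'$. Unless (iii) applies, we take $f=\tilde f$.

\emph{Step 5: Convexity.} Under the assumptions of (iii), put
\[
f(t,x,u)=\tilde f(t,x,u)+\kappa\big(x^2-(T-t)\sigma(u)^2\big).
\]
For every $u\in L^2_\FF$ we have $\E\int_0^TX^2dt=\E\int_0^T(T-t)\sigma(u)^2dt$. So $f$ and $\tilde f$ define the same functional on $L^2_\FF$, and have the same stationary controls. If $D^2\Phi\ge c_1I$ with $c_1>0$, take $\kappa=c_1/(4T)$. The Hessian of $f$ in $(x,u)$ is then at least $(\min\{2\kappa,c_1/2\}-C\eps')I$, where $C$ does not depend on $\eps'$. For small $\eps'$ this proves (iii).
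\end{proof}

\subsection{Proofs of Theorems \ref{positive}--\ref{empty}}

\begin{proof}[Proof of Theorem \ref{positive}]
A compact metric space has at most countably many subsets that are both open and closed. Two points lie in the same component exactly when none of these sets separates them. List the nonempty proper ones in $U$ as $C_1,C_2,\dots$, and put
\[
d(u,u')=\sum_j2^{-j}\min\{1,\dist(C_j,U\setminus C_j)^2\}\,|1_{C_j}(u)-1_{C_j}(u')| .
\]
This is a pseudometric, and $d(u,u')\le\min\{1,|u-u'|^2\}$. On $\Uad$ put $\mathbf d(u,u')=\E\int_0^Td(u,u')dt$.

We claim that every $\mathbf d$-Cauchy sequence $(u_n)$ has a $\mathbf d$-limit $u\in\Uad$ with $J(u)\le\liminf J(u_n)$. Pass to a subsequence that realizes the lower limit, converges weakly in $L^2_\FF$ to some $u$, and satisfies $\sum_n\mathbf d(u_n,u_{n+1})<\infty$. For a.e. $(t,\omega)$, each sequence $1_{C_j}(u_n(t,\omega))$ is eventually constant. So all cluster points of $u_n(t,\omega)$ lie in one component of $U$, which is compact and convex. By Mazur's lemma, suitable convex combinations of the tails of $(u_n)$ converge to $u$ a.e. Hence $u(t,\omega)$ lies in that component. It follows that $u\in\Uad$ and $\mathbf d(u_n,u)\to0$. The inequality for $J$ holds because $J$ is convex and continuous.

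By the claim, the metric quotient of $(\Uad,\mathbf d)$ is complete. The claim also shows that $J$ attains its minimum on each class, and that this minimum is lower semicontinuous on the quotient. Given $\eps>0$, Ekeland's principle \cite{Ekeland} yields $\bar u\in\Uad$ with $J(\bar u)\le\inf J+\eps$ and
\[
J(\bar u)\le J(u)+\mathbf d(u,\bar u)\le J(u)+\E\int_0^T|u-\bar u|^2dt\qquad\forall u\in\Uad .
\]
Thus $\bar u$ is optimal for the running cost $f+|u-\bar u(t)|^2$. This cost satisfies (H2) and gives the same $\Hu$ at $\bar u$. By Proposition \ref{wz}, $\bar u$ is stationary for the original problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{positive} shows that (ii) implies (i). Suppose (ii) fails. Lemma \ref{concave} gives a concave point $z$, with active constraint $g^i$. Let $\hat g$ be smooth, compactly supported, and equal to $g^i$ near $U$. For large $M$ the function
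\[
\phi(u)=M|u-z|^2-\hat g(u)
\]
is uniformly convex. It vanishes at $z$ and is positive on $U\setminus\{z\}$. Also $\nabla\phi(z)\ne0$, and $\phi=M|u-z|^2$ on $\partial U$ near $z$. So $z$ is simple. The set $\Sigma(\phi)\setminus\{z\}$ is then compact, and $\phi\ge3c$ on it for some $c>0$.

Apply Proposition \ref{erase} to $z$ with $\eps=cT$. Every stationary control has $J\ge2cT$, while the constant control $z$ has $J\le cT$. Dividing $f$ by $cT$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{empty}]
(i) The region $U$ is regular, and every point of every $\partial B_j$ is concave. For almost every $a\in\R^l$, the function $\phi(u)=|u-a|^2$ has only nondegenerate critical points on each $\partial B_j$ \cite[Theorem 6.6]{Milnor}. Choose such an $a$ in $B_1$, so that $\nabla\phi\ne0$ on $U$. If $u\in U$ lies on no $\partial B_j$, then $a-u\in T^b_U(u)$, so $u\notin\Sigma(\phi)$. Hence $\Sigma(\phi)$ consists of finitely many simple concave points. Apply Proposition \ref{erase} to all of them.

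(ii) Put $\phi_M=M^{-1}\sum_ie^{Mg^i}$. Given $u_0\in\partial U$, choose a unit vector $v$, a number $c>0$ and a neighborhood of $u_0$ as follows. In the neighborhood, $\ip{\nabla g^i}{v}\le-c$ for the constraints active at $u_0$, and $g^i\le-c$ for the others. At boundary points of $U$ in this neighborhood, $v$ is tangent and
\[
\ip{\nabla\phi_M}{v}\le-c+Ce^{-cM}.
\]
By compactness, $\slope\phi_M$ is bounded away from zero on $\partial U$ for large $M$. By Sard's theorem, adding a suitable small linear function makes all critical points nondegenerate. Multiply the result by a cutoff equal to $1$ near $U$, and call it $\phi$. Then $\Sigma(\phi)$ consists of finitely many simple interior points. Apply Proposition \ref{erase} to all of them.
\end{proof}

\subsection{Proof of Theorem \ref{lq}}

The inner arc of $U_0$ is $\{(s,\sqrt{2-s^2})\mid|s|\le1\}$. On it, $2u_1+u_2=\Psi(u_1)$, where
\[
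\Psi(s)=2s+\sqrt{2-s^2},\qquad\Psi'\ge1\ \text{ on }[-1,1].
\]
Let $\mathcal N$ be the linear span of the functions $s\mapsto\Psi(\alpha s+\beta)$ with $|\alpha|+|\beta|\le1$. This space is dense in $C[-1,1]$, by an argument from neural network approximation \cite{LLPS}. Indeed, differentiation in $\alpha$ at $0$ shows that its closure contains $s^k\Psi^{(k)}(\beta)$ for all $k\ge0$ and $|\beta|<1$, and $\Psi$ is not a polynomial.

Let $\Pi$ be the projection of $\R$ onto $[-1,1]$, and put $t_n=T/n$.

\begin{lemma}\label{rec}
There are $\Theta_n\in\mathcal N$ with $|\Theta_n|\le1$, and numbers $v_n>0$, with the following property. Let $\gamma_n$ be a Wiener integral over $[t_{n+1},t_n]$ with deterministic integrand and variance $v_n$. Then no sequence of $\mathcal F_{t_n}$-measurable variables $y_n\in[-1,1]$ satisfies
\begin{equation}\label{recursion}
y_n=\Theta_n\big(\tfrac12(y_{n+1}+\Pi\gamma_n)\big)\qquad\text{a.s. for all }n\ge1 .
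\end{equation}
\end{lemma}

\begin{proof}
Put $\delta_n=2^{-n-2}$, and choose $v_n$ with $\PP(|\gamma_n|>1)\le\delta_n$. Choose $\eps_n\in(0,\frac12)$ such that, for a uniform angle $\vartheta$,
\[
\sup_z\PP\big(|\tfrac12\sin\vartheta-z|\le3\eps_n\big)<\delta_n .
\]
Consider the pair $(N(y+\gamma_n)^2,N(y'+\gamma_n)^2)$ modulo $2\pi$. If $k+k'\ne0$, the Fourier coefficient of its law at $(k,k')$ has modulus at most $(1+4N^2(k+k')^2v_n^2)^{-1/4}$. If $k'=-k$, the modulus is $\exp(-2N^2k^2(y-y')^2v_n)$. So as $N\to\infty$ the law converges weakly to the uniform law on $\mathbb T^2$, uniformly over $|y-y'|\ge\eps_{n+1}$. Its first marginal converges uniformly over all $y$.

Take $N$ large, and choose $\Theta_n\in\mathcal N$ within $\eps_n$ of $s\mapsto\frac12\sin(4Ns^2)$. Write $Y_n(y)=\Theta_n(\frac12(y+\Pi\gamma_n))$. On $\{|\gamma_n|\le1\}$, this is within $\eps_n$ of $\frac12\sin(N(y+\gamma_n)^2)$. By the portmanteau theorem, for all $y,y',z\in[-1,1]$ with $|y-y'|\ge\eps_{n+1}$,
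\begin{equation}\label{spread}
\PP(|Y_n(y)-z|<\eps_n)\le2\delta_n,\qquad\PP(|Y_n(y)-Y_n(y')|<\eps_n)\le2\delta_n .
\end{equation}

Suppose that $(y_n)$ solves \eqref{recursion}. Form $W'$ by replacing the increments of $W$ on $[0,t_m]$ with independent ones, and put $y_n'=y_n(W')$. The variable $\gamma_m$ is independent of $(y_{m+1},y_m')$. So the first bound in \eqref{spread} gives $\PP(|y_m-y'_m|<\eps_m)\le2\delta_m$. For $n<m$, both sequences use the same $\gamma_n$, which is independent of $(y_{n+1},y'_{n+1})$. Repeated use of the second bound gives
\[
\PP(|y_1-y_1'|<\eps_1)\le2\sum_{n\le m}\delta_n\le\tfrac12 .
\]
On the other hand, let $\mathcal G_m$ be generated by the increments of $W$ after $t_m$. These $\sigma$-fields increase to $\mathcal F_T$, up to null sets. Hence $\E|y_1-y_1'|^2=2\E|y_1-\E[y_1|\mathcal G_m]|^2\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lq}]
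\emph{Step 1: The coefficients.} Write
\[
\Theta_n(s)=\sum_{j=1}^{m_n}c_{nj}\Psi(\alpha_{nj}s+\beta_{nj}),\qquad|\alpha_{nj}|+|\beta_{nj}|\le1 .
\]
Divide $(t_{n+1},t_n)$, from left to right, into open intervals $E_n,S_n,H_{n1},\dots,H_{nm_n},O_n$, which we call cells. For each cell $I$, choose a smooth $\rho_I\ge0$ that has integral $1$ and is positive exactly on $I$. Write $[z]_I=\int\rho_Iz\,dt$. Let $\gamma_n$ be the positive multiple of $\int\rho_{E_n}dW$ with variance $v_n$.

Given a control $u$, put $s_n=\frac12([u_1]_{O_{n+1}}+[u_1]_{S_n})$, and assign to the cells the targets
\[
a_{E_n}=0,\qquad a_{S_n}=\gamma_n,\qquad a_{H_{nj}}=\alpha_{nj}s_n+\beta_{nj},\qquad a_{O_n}=\sum_jc_{nj}[2u_1+u_2]_{H_{nj}} .
\]
For constants $\kappa_I>0$ set
\[
w(t)=\sum_I\kappa_I\rho_I(t),\qquad X(t)=\sum_I\kappa_I\rho_I(t)a_I .
\]
Each target is an affine function of integrals over earlier cells. So $X$ has the form in \eqref{lqp}. If the $\kappa_I$ are small enough, the series for $\varphi,w,K,L$ converge in every $C^k$ norm. The cost is
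\[
J(u)=\E\int_0^T|u|^2dt+\E\sum_I\int_Iw^2(u_1-a_I)^2dt .
\]
Put $r_I=2\int_Iw^2(a_I-u_1)dt$. The target $a_{O_n}$ is bounded uniformly over $\Uad$. By decreasing $\kappa_{O_n}$, we may therefore assume that $|\rho_{H_{nj}}c_{nj}r_{O_n}|\le1$ for all $j$ and all $u\in\Uad$.

\emph{Step 2: The first order condition on one cell.} Let $u$ be stationary. Differentiating $J$ gives, for $t\in I$,
\[
\Hu(t)=2u+2w^2(u_1-a_I)(1,0)+\rho_I(t)\sum_{I'}\frac{\partial a_{I'}}{\partial[u]_I}\,\E_tr_{I'} .
\]
Call $I$ \emph{free} if the last sum vanishes a.e. on $I$. On $H_{nj}$ the last term is $p(t)(2,1)$, where $p(t)=\rho_{H_{nj}}(t)c_{nj}\E_tr_{O_n}$ and $|p|\le1$. On a free cell it has the same form with $p=0$.

In both cases the second component of $\Hu$ is $2u_2+p\ge1$. The vector $(0,-1)$ is tangent to $U_0$ at every point off the inner arc. So $u(t)$ lies on that arc. Testing \eqref{foc} along the arc gives, a.e. on $I$,
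\begin{equation}\label{vi}
\big(2w^2(u_1-a_I)+p\,\Psi'(u_1)\big)(s-u_1)\ge0\qquad\forall s\in[-1,1].
\end{equation}
In particular, $u_1=\Pi a_I$ on a free cell.

\emph{Step 3: All cells are free.} No target depends on the control in $O_1$ or in any $E_n$, so these cells are free. Suppose that $O_n$ is free. Then $r_{O_n}$ is a positive constant multiple of $a_{O_n}-\Pi a_{O_n}$.

On $I=H_{nj}$ we may take $s=a_I\in[-1,1]$ in \eqref{vi}. Since $\Psi'>0$, this gives $p\,(\Psi(u_1)-\Psi(a_I))\le0$. Integrate over $H_{nj}\times\Omega$ and sum over $j$. The factor $\Psi(u_1(t))-\Psi(a_I)$ is $\mathcal F_t$-measurable, so we obtain
\[
\E\big[(a_{O_n}-\Pi a_{O_n})(a_{O_n}-\Theta_n(s_n))\big]\le0 .
\]
As $|\Theta_n|\le1$, the integrand is at least $(a_{O_n}-\Pi a_{O_n})^2$. Hence $r_{O_n}=0$, and the cells $H_{nj}$ are free. On these cells $u_1=a_{H_{nj}}$, so $r_{H_{nj}}=0$. Therefore $S_n$ and $O_{n+1}$ are free, and the induction continues.

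It follows that $[u_1]_{S_n}=\Pi\gamma_n$ and $[u_1]_{O_n}=\Theta_n(s_n)$ for all $n$. Thus $y_n=[u_1]_{O_n}$ is an $\mathcal F_{t_n}$-measurable solution of \eqref{recursion}. This contradicts Lemma \ref{rec}, so there is no stationary control.

\emph{Step 4: The problem without noise.} Replacing $L$ by $0$ replaces every $\gamma_n$ by $0$. Any finite number of the equations $y_n=\Theta_n(y_{n+1}/2)$ can be solved. By compactness of $[-1,1]^{\mathbb N}$, all of them can be solved together. A solution defines a control on the inner arc with $u_1=y_n$ on $O_n$ and $u_1=a_I$ on every cell. Its cost is $2T$, which is minimal because $|u|^2\ge2$ on $U_0$.
\end{proof}

\section{Concluding remark}

For linear-convex problems on regular regions, the existence hypothesis in the theorem of Wang and Zhang can be removed, in the sense of \eqref{nogap}, precisely when the components of the region are convex. All our statements concern controls adapted to the given Wiener process, as in \cite{WZ}. We make no claim about weak formulations.

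Two questions are left open. The first is to describe the regular regions on which every linear-convex problem has at least one stationary control. One convex component is enough, since one may minimize over it, while the regions of Theorems \ref{empty}(i) and \ref{lq} do not have this property. The second is whether Theorem \ref{main} remains true when only quadratic costs, or only uncontrolled diffusions, are allowed. Theorem \ref{lq} settles this for one region only.

\end{document}
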